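\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bd}{\bar\delta}
\newcommand{\hM}{\widehat M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\title{\bfseries Statistical and computational rates for matrix completion with monotone links under weak moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the completion of a matrix obtained by applying a monotone Lipschitz link to a bounded matrix of rank $r$ and size $d$, from $n$ entries whose noise has only a moment of order $\alpha\in(1,2]$. Put $\delta=(rd/n)^{1-1/\alpha}$. Up to logarithms, the minimax mean squared error is $\delta^2$, however flat the link is. For a known link with slopes in $[1/\kappa,1]$, the error $\min\{\kappa\delta^2,\delta\}$ is attainable in polynomial time. The error $\delta$ is attainable even when every column has its own unknown link. Our main result is that these slower rates are optimal among low-degree estimators, for all $\alpha$ and $\kappa$ and up to factors of lower order, when $n\le d^{8/7}$ and $r\gg\log(n/d)$. For $n=d^2$ and $\alpha=2$, the planted clique conjecture gives the same barrier for all polynomial-time estimators. In these regimes, flat parts of the link make the efficient rate the square root of the minimax rate.
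\end{abstract}

\section{Introduction}
When the noise has no variance, the usual rates of estimation slow down. Bubeck et al.\ (2013)\cite{BCL} found the exponent $1-1/\alpha$ for a mean with $\alpha$ finite moments. Sun et al.\ (2020)\cite{SZF} carried it over to linear regression, where Tajdini et al.\ (2026)\cite{TLSJ} recently obtained optimal rates. For matrix completion, Fan et al.\ (2021)\cite{FWZ} truncated the responses and recovered the light-tailed rate from slightly more than two moments. Li, Tang and Zhang (2021)\cite{LTZ} extended that estimator to $\alpha\in(1,2]$ and left the sharpness of their bound open. They also treated the varying index coefficient model $y=\sum_k z_kf_k(\langle X,\theta_k\rangle)+\varepsilon$ with unknown links, presenting it as a generalization of matrix completion. Their analysis of it uses Stein's identity and so needs a design with a density. It therefore excludes the design of matrix completion itself, $X=e_j$ and $Z=e_k$, for which the model reads $y=f_k(\Theta_{jk})+\varepsilon$.

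This nonlinear completion model has its own literature. For known links, Davenport et al.\ (2014)\cite{DPBW} and Lafond (2015)\cite{Laf} analyzed convex estimators, with bounds on $\Theta$ that deteriorate as the link flattens. Links with flat parts are used to model sparse data, as in Saul (2022)\cite{Saul}. Ganti et al.\ (2015)\cite{GBW} introduced completion under an unknown monotone Lipschitz link. Their mean squared error bound needs additional spectral assumptions and contains a term $\sqrt{r/d}$, whereas counting parameters suggests $rd/n$. Gunasekar et al.\ (2016)\cite{GKG} allowed one link per column and bounded a ranking loss. These works and the two models of \cite{LTZ} lead to the following question.

\emph{What are the sharp rates for heavy-tailed matrix completion through a monotone link, and can efficient estimators attain them?}

We find two different rates. With $\delta=(rd/n)^{1-1/\alpha}$ and link slopes in $[1/\kappa,1]$, they are
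\[
\delta^2\quad\text{(minimax)},\qquad\qquad \min\{\kappa\delta^2,\delta\}\quad\text{(efficient)}.
\]
The minimax rate and the upper bounds (Theorems \ref{t1} and \ref{t2}) adapt known techniques. The main contribution is the computational lower bounds. Theorem \ref{t3} matches the efficient rate simultaneously in $r$, $d/n$, $\alpha$ and $\kappa$, against low-degree estimators. Theorem \ref{t4} shows that a polynomial gap is already present at rank two. Theorem \ref{t5} derives the square-root barrier from the planted clique conjecture. All three hold when the link is known.

The closest earlier lower bound is due to Luo and Gao (2024)\cite{LG}, who showed that low-degree polynomials miss the minimax rate for block model graphons. A block pattern is a monotone function of a low-rank matrix, so their result already points to a gap under light tails. It does not give the dependence on $r$, $\alpha$ or $\kappa$. Our argument builds on the cumulant method of Schramm and Wein (2022)\cite{SW} and the dual certificates of Sohn and Wein (2025)\cite{SoW}. Low-degree testing for related geometric graphs was studied by Bangachev and Bresler (2024)\cite{BB}.

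Section \ref{s2} states the model and the results, and Section \ref{s3} lists what remains open. All proofs are in Appendix A.

\subsection*{Notation}
For $d_1\times d_2$ matrices, $\langle A,B\rangle=\tr(A^TB)/(d_1d_2)$. The symbols $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_\star$ denote the Frobenius, operator and nuclear norms of $A/\sqrt{d_1d_2}$, so $\|A\|_F^2$ is the mean square of the entries. The largest absolute entry is $\|A\|_{\max}$. We write $\psi_\tau(x)=\sign(x)(|x|\wedge\tau)$ and
\[
d=d_1\vee d_2,\quad \ell=\log(d_1+d_2),\quad \gamma=\frac{\alpha-1}{\alpha},\quad \delta=\Big(\frac{rd}{n}\Big)^{\gamma},\quad \bd=\Big(\frac{rd\ell}{n}\Big)^{\gamma}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Mean matrix estimation under linear and nonlinear links}\label{s2}

\subsection{Matrix completion model with monotone links}
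Throughout, $d_1,d_2\ge2$, $1\le r\le d_1\wedge d_2$ and $rd\le n\le d_1d_2$. For $\kappa\in[1,\infty]$, let $\mathcal F_\kappa$ be the set of $f:[-1,1]\to[-1,1]$ such that
\[
(x-x')/\kappa\le f(x)-f(x')\le x-x'\qquad\text{for all }x\ge x'.
\]
Thus $\mathcal F_\infty$ contains every nondecreasing $1$-Lipschitz link.

\begin{assumption}\label{a1}
The observations $O_i=(j_i,k_i,y_i)$, $i\le n$, are i.i.d. The position $(j,k)$ is uniform and $y=M_{jk}+\varepsilon$, where $\E[\varepsilon\mid j,k]=0$ and $\E[|\varepsilon|^\alpha\mid j,k]\le1$ for some $\alpha\in(1,2]$.
\end{assumption}

\begin{assumption}\label{a2}
$M_{jk}=f_k(\Theta_{jk})$, where $\operatorname{rank}\Theta\le r$, $\|\Theta\|_{\max}\le1$ and $f_k\in\mathcal F_\infty$.
\end{assumption}

As in \cite{LTZ}, the law of the noise may depend on the entry. Let $\mathcal P_{\rm col}$ be the set of distributions satisfying both assumptions. Let $\mathcal P(f)$ be the subset in which every $f_k$ equals $f$, and put $\mathcal P_\kappa=\bigcup_{f\in\mathcal F_\kappa}\mathcal P(f)$. The target is $M$, since $\Theta$ need not be identifiable.

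\begin{theorem}\label{t1}
For every $\kappa\in[1,\infty]$,
\[
c\,\delta^2\le\inf_{\hM}\sup_{\mathcal P_\kappa}\E\|\hM-M\|_F^2\le C\bd^{\,2}.
\]
\end{theorem}

So neither ignorance of the link nor its flatness affects the statistical rate. The estimator behind the upper bound searches an exponentially large net.

\subsection{Polynomial-time estimators}
If $n<rd\ell$ we take $\hM=0$. Otherwise put $\tau=(n/(rd\ell))^{1/\alpha}$.

For a known link $f$ with antiderivative $\Phi$, we use a convex program of the type studied in \cite{KLT,Laf}. With $\widehat Y=\frac{d_1d_2}{n}\sum_i\psi_\tau(y_i)e_{j_i}e_{k_i}^T$ and $\lambda=10\bd/\sqrt r$, let
\begin{equation}\label{e1}
\widehat\Theta\in\underset{\|\Theta'\|_{\max}\le1}{\operatorname{argmin}}\Big\{\frac1{d_1d_2}\sum_{j,k}\Phi(\Theta'_{jk})-\langle\widehat Y,\Theta'\rangle+\lambda\|\Theta'\|_\star\Big\},\qquad \hM=f(\widehat\Theta).
\end{equation}

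For unknown links we make one pass over the data. The method combines the comparison inequality of the Isotron \cite{KKKS}, matrix exponential weights \cite{HKS} and a forecasting step from online omniprediction \cite{OKK}. Let $p_l=-2+4l/n$ for $0\le l\le n$. For $0\le s\le n+1$, let $\xi_s:[-2,2]\to[-4,4]$ be linear between these points, with $\xi_s(p_l)=-4$ for $l<s$ and $\xi_s(p_l)=4$ for $l\ge s$. Let $H_{jk}$ be the matrix of order $d_1+d_2$ with ones at $(j,d_1+k)$ and $(d_1+k,j)$ and zeros elsewhere. Put $\eta_1=(d_1\wedge d_2)/(3\tau\sqrt{rd_1d_2})$ and $\eta_2=1/(12\tau)$. For $i=1,\dots,n$:
\begin{enumerate}
\item Let $W_i\propto\exp(\eta_1\sum_{t<i}z_tH_{j_tk_t})$ have trace one, and set $(\Theta_i)_{jk}=\sqrt{rd_1d_2}\,\tr(W_iH_{jk})$.
\item Let $g_{i,k}$ be the average of the $\xi_s$ with weights proportional to $\exp(-\eta_2\sum_{t<i:\,k_t=k}z_t\xi_s(q_t))$.
\item Let $(P_i)_{jk}$ be a solution $p$ of $g_{i,k}(p)=(\Theta_i)_{jk}$. If $(\Theta_i)_{jk}$ lies above or below the range of $g_{i,k}$, take $2$ or $-2$ respectively.
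\item Set $q_i=(P_i)_{j_ik_i}$ and $z_i=\psi_\tau(y_i)-q_i$.
\end{enumerate}
The output is $\hM=n^{-1}\sum_iP_i$.

\begin{theorem}\label{t2}
(1) For $f\in\mathcal F_\kappa$, the estimator \eqref{e1} satisfies $\sup_{\mathcal P(f)}\E\|\hM-M\|_F^2\le C\min\{\kappa\bd^{\,2},\bd\}$.

(2) The one-pass estimator satisfies $\sup_{\mathcal P_{\rm col}}\E\|\hM-M\|_F^2\le C\bd$.
\end{theorem}

\begin{remark}
For the identity link, part (1) gives Frobenius error of order $(rd\ell/n)^\gamma$, against $\sqrt r\,(d\ell/n)^\gamma$ in Theorem 1 of \cite{LTZ}. Their moment condition bounds the largest conditional moment by $e^2M_\alpha^{1/\log d}$, so it implies ours after rescaling. Hence their exponent of $d/n$ is sharp for bounded matrices, while the factor $\sqrt r$ improves to $r^\gamma$ if one truncates at a lower level.
\end{remark}

\subsection{Computational lower bounds}
In this subsection $d_1=d_2=d$, and $\nu=n/d$ is the number of observations per row. An estimator has \emph{degree} at most $D$ if each of its entries is a sum of functions that each depend on at most $D$ observations. This is the coordinate degree of \cite{Kun}. It allows any truncation or other transformation of individual observations, followed by any polynomial of degree $D$. Low-degree estimators are a standard model of efficient computation in such problems \cite{SW,SoW,LG}.

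\begin{theorem}\label{t3}
There are absolute constants $C_0,C_1,d_0$ for which the following holds. Let $\alpha\in(1,2]$, $\kappa\in[2,\infty]$, $d\ge d_0$, $3\le\nu\le d^{1/7}$ and $C_0\log\nu\le r\le\nu$. Put
\[
J=\Big\lceil\frac{2\log\nu}{\log(r/\log\nu)}\Big\rceil,\qquad A=\Big(\frac{C_1\log\nu}{J}\Big)^{J/2}.
\]
Then there are a link $f\in\mathcal F_\kappa$ and a prior giving mass at least $1-d^{-100}$ to $\mathcal P(f)$, under which every estimator of degree at most $d^{1/200}$ satisfies
\[
\E\|\hM-M\|_F^2\ge\frac{c}{A\log^2d}\,\min\{\kappa\delta^2,\delta\}.
\]
\end{theorem}

\begin{remark}
If $r\ge\nu^\zeta$ for a fixed $\zeta>0$, then $J$ is bounded and $A$ is at most a power of $\log\nu$. Theorems \ref{t2} and \ref{t3} then agree up to logarithms. If only $r/\log\nu\to\infty$, we still have $A=\nu^{o(1)}$. For $\kappa<2$, Theorem \ref{t1} already gives the lower bound. So, besides the transition in $\alpha$, there is a transition in $\kappa$: the gap grows linearly until $\kappa=1/\delta$ and then stays constant. Beyond that point, one known link is as hard as $d$ unknown ones.
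\end{remark}

\begin{remark}
In the hard instance, the link is steep only on the rare entries where $\Theta$ is unusually large. These entries carry most of the variance of $M$ but contribute little to its low-degree moments. An entrywise small correction cancels those moments, and the heavy tail of the noise hides the correction.
\end{remark}

A polynomial gap is also present at every fixed rank above one.

\begin{theorem}\label{t4}
Fix $r\ge2$. Let $d\ge d_0(r)$ and $\nu\le d^{1/7}$. There are $f\in\mathcal F_\infty$ and a prior supported on $\mathcal P(f)$, with $|\varepsilon|\le1$, under which every estimator of degree at most $d^{1/200}$ satisfies
\[
\E\|\hM-M\|_F^2\ge c(r)\,(d/n)^{\frac{r+3}{2r+2}}.
\]
\end{theorem}

The exponent is $5/6$ at rank two and decreases to $1/2$, while the minimax exponent for this noise is $1$. For dense sampling we can treat all efficient algorithms, under the planted clique conjecture in the following form.

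\begin{assumption}\label{a3}
For every $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two graphs with error probabilities tending to zero. The first is $G(2d,1/2)$. The second is obtained from it by selecting each vertex independently with probability $d^{-1/2-\eta}$ and joining all selected vertices.
\end{assumption}

\begin{theorem}\label{t5}
Suppose Assumption \ref{a3} holds. Fix $\zeta\in(0,1)$ and $\eta>0$. Let $n=d^2$, and let $r=r(d)$ be efficiently computable with $\log^4d\le r\le d^{1-\zeta}$. There are explicit links $f=f_d\in\mathcal F_\infty$ such that no polynomial-time estimator achieves
\[
\E\|\hM-M\|_F^2\le d^{-\eta}\sqrt{r/d}
\]
for all large $d$ and all distributions in $\mathcal P(f)$ with $|\varepsilon|\le1$.
\end{theorem}

\begin{remark}
In this setting Theorem \ref{t2} gives $C\sqrt{r\ell/d}$ and Theorem \ref{t1} gives $Cr\ell/d$. So in the model of \cite{GBW}, without their additional spectral assumptions, the order $\sqrt{r/d}$ is the best that efficient estimators can reach, up to a factor $d^{o(1)}$.
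\end{remark}

\section{Concluding remarks}\label{s3}
Joining the two models of \cite{LTZ} produces a gap between statistics and computation that is absent from bounded linear matrix completion. We have determined the size of this gap in terms of the rank, the sample size, the moment exponent and the flatness of the link.

The lower bounds have the usual limits: Theorems \ref{t3} and \ref{t4} concern a restricted class of estimators, and Theorem \ref{t5} is conditional. They do not cover $d^{8/7}<n<d^2$. For $\alpha<2$, they use noise whose law depends on the entry. We have not determined the best efficient exponent at fixed rank, nor the exact dependence on $\kappa<1/\delta$ when the link is unknown.

\appendix
\section{Proofs}

\subsection{Truncation}
For the upper bounds we may assume $n\ge rd\ell$, since otherwise $\hM=0$ suffices. Then
\[
\tau\ge1,\qquad \bd=\tau^{1-\alpha}=\tau rd\ell/n,\qquad \bd^{\,2}\ge rd\ell/n\ge1/d .
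\]
If $\E|V|^\alpha\le4$, the pointwise bounds $|\psi_\tau(v)-v|\le|v|^\alpha\tau^{1-\alpha}$ and $\psi_\tau(v)^2\le|v|^\alpha\tau^{2-\alpha}$ give
\begin{equation}\label{e2}
|\E\psi_\tau(V)-\E V|\le4\bd,\qquad \E\psi_\tau(V)^2\le4\tau^{2-\alpha}.
\end{equation}
This applies to $y$ given $(j,k)$, because $\E[|y|^\alpha\mid j,k]\le2^\alpha$.

\begin{lemma}\label{l1}
$\PP(\|\widehat Y-\E\widehat Y\|_{\rm op}>\lambda)\le(d_1+d_2)^{-3}$.
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \cite{Tropp}. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with spectral norm at most $B$, and let $\sum\E Z_iZ_i^T$ and $\sum\E Z_i^TZ_i$ have spectral norm at most $v$. Then the spectral norm of $\sum Z_i$ exceeds $t$ with probability at most $(d_1+d_2)\exp\{-t^2/(2v+2Bt/3)\}$.

Take $Z_i$ to be $\sqrt{d_1d_2}\,\psi_\tau(y_i)e_{j_i}e_{k_i}^T/n$ minus its mean. By \eqref{e2} we may use $B=2d\tau/n=2\bd/(r\ell)$ and $v=4d\tau^{2-\alpha}/n=4\bd^{\,2}/(r\ell)$. At $t=\lambda$ the exponent is at least $100\ell/(8+40/3)>4\ell$.
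\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\emph{Upper bound.} We use a minimum distance estimator in the manner of Yatracos \cite{Yat}. The matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{(d_1+d_2+1)r}$ \cite[Lemma 3.1]{CP}. The set $\mathcal F_\infty$ has a uniform $\epsilon$-net of size $e^{C/\epsilon}$. Since $\bd\ge d^{-1/2}$, the admissible matrices $M$ contain a $\bd$-net $\mathcal N$ with $\log|\mathcal N|\le H:=Crd\ell$.

Let $\mathcal U$ be the set of matrices $(F-F')/\|F-F'\|_F$ with $F\ne F'$ in $\mathcal N$. For $U\in\mathcal U$ put $\widehat\mu(U)=n^{-1}\sum_i\psi_\tau(y_iU_{j_ik_i})$. We have $\E[yU_{jk}]=\langle M,U\rangle$ and $\E|yU_{jk}|^\alpha\le4$. By \eqref{e2}, Bernstein's inequality and a union bound, with probability at least $1-2e^{-H}$,
\[
\max_{U\in\mathcal U}|\widehat\mu(U)-\langle M,U\rangle|\le4\bd+C\sqrt{\tau^{2-\alpha}H/n}+C\tau H/n\le C\bd .
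\]
Let $\hM$ minimize $\max_U|\langle F,U\rangle-\widehat\mu(U)|$ over $F\in\mathcal N$, and let $F^\circ\in\mathcal N$ be nearest to $M$. On the above event the criterion is at most $C\bd$ at $F^\circ$, hence also at $\hM$. Taking $U$ proportional to $\hM-F^\circ$ gives $\|\hM-F^\circ\|_F\le2C\bd$. Off the event, the squared error is at most $4$.

\emph{Lower bound.} Use the identity link, which lies in every $\mathcal F_\kappa$, and assume $d_1\ge d_2$ by symmetry. Take $r$ disjoint groups of $\lfloor d_2/r\rfloor$ columns. Intersecting them with the rows gives $K=rd$ blocks, each holding between $1/(2K)$ and $1/K$ of the entries. Let $M$ equal $0$ or $\delta/2$ on each block and $0$ elsewhere. Its rank is at most $r$.

Put $a=\delta^{-1/(\alpha-1)}$. Let $y=a$ with probability $M_{jk}/a$ and $y=0$ otherwise. Then $\E[|\varepsilon|^\alpha\mid j,k]\le\delta a^{\alpha-1}/2+(\delta/2)^\alpha\le1$. Changing one block changes the law of the sample by at most $n\delta/(2aK)=1/2$ in total variation. By Assouad's lemma, for some $M$ any rule misjudges at least $K/4$ blocks in expectation. Judge each block by the value nearest to the average of $\hM$ on it. Each mistake contributes at least $(\delta/4)^2/(2K)$ to the loss, so the risk is at least $\delta^2/128$.\qed

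\subsection{Proof of Theorem \ref{t2}}
\emph{Part (1).} Put $\Delta=\widehat\Theta-\Theta$ and $I=\langle\hM-M,\Delta\rangle$. The first-order optimality condition gives
\[
I\le\langle\widehat Y-M,\Delta\rangle+\lambda(\|\Theta\|_\star-\|\widehat\Theta\|_\star).
\]
Let $\Delta_2$ be the projection of $\Delta$ onto the orthogonal complements of both singular subspaces of $\Theta$, and put $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2r$, and $\|\widehat\Theta\|_\star\ge\|\Theta\|_\star+\|\Delta_2\|_\star-\|\Delta_1\|_\star$. By \eqref{e2}, outside the exceptional event of Lemma \ref{l1},
\[
I\le4\bd\|\Delta\|_F+2\lambda\|\Delta_1\|_\star\le C\bd\|\Delta\|_F .
\]
The slope bounds give $\|\hM-M\|_F^2\le I$ and, for finite $\kappa$, $\|\Delta\|_F^2\le\kappa I$. Also $\|\Delta\|_F\le2$. Hence $I\le C\min\{\kappa\bd^{\,2},\bd\}$. The exceptional event contributes at most $4d^{-3}\le4\bd^{\,2}$.

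Since $\Phi$ is convex with $1$-Lipschitz derivative, an error $\epsilon$ in the objective moves $\hM$ by at most $\sqrt{2\epsilon}$. So it suffices to solve \eqref{e1} to accuracy $1/d$, which takes polynomial time.

\emph{Part (2).} Let $G_i$ be symmetric matrices of order $N$ with spectral norm at most $1/\eta$, and let $W_i\propto\exp(\eta\sum_{t<i}G_t)$ have trace one. For every $W\succeq0$ of trace one,
\begin{equation}\label{e3}
\sum_i\tr\big((W-W_i)G_i\big)\le\frac{\log N}{\eta}+\eta\sum_i\tr(W_iG_i^2).
\end{equation}
Indeed, by the Golden--Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, step $i$ increases $\log\tr\exp(\eta\sum_tG_t)$ by at most $\eta\tr(W_iG_i)+\eta^2\tr(W_iG_i^2)$. The initial value is $\log N$, and the final value is at least $\eta\sum_i\tr(WG_i)$.

We have $|z_i|\le3\tau$. Given the past and $(j_i,k_i)$, the second moment of $z_i$ is at most $16\tau^{2-\alpha}$. Since $\|\Theta\|_\star\le\sqrt r$, the singular value decomposition gives a $W\succeq0$ of trace one with $\Theta_{jk}=\sqrt{rd_1d_2}\,\tr(WH_{jk})$. Apply \eqref{e3} with $G_i=z_iH_{j_ik_i}$. As $\E\tr(W_iG_i^2)\le16\tau^{2-\alpha}/(d_1\wedge d_2)$, we get
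\begin{equation}\label{e4}
\E\sum_iz_i(\Theta-\Theta_i)_{j_ik_i}\le3\tau rd\ell+\tfrac{16}{3}n\bd\le9n\bd .
\end{equation}

Extend $f_k$ beyond $[-1,1]$ with slope one, so that $f_k([-4,4])\supset[-2,2]$. Let $g_k(p_l)$ be the least $x\in[-4,4]$ with $f_k(x)=p_l$, and interpolate linearly. Then $g_k$ is nondecreasing, so it is a convex combination of the $\xi_s$. Also $|f_k(g_k(p))-p|\le4/n$ on $[-2,2]$. For each column $k$, apply \eqref{e3} to the diagonal matrices with entries $-z_i\xi_s(q_i)1\{k_i=k\}$. Summing over $k$,
\begin{equation}\label{e5}
\E\sum_iz_i(g_{i,k_i}-g_{k_i})(q_i)\le12\tau d_2\log(n+2)+22n\bd\le46n\bd .
\end{equation}

Step 3 ensures that $(m-p)\big((\Theta_i)_{jk}-g_{i,k}(p)\big)\le0$ for $p=(P_i)_{jk}$ and all $m\in[-2,2]$. The conditional mean of $\psi_\tau(y)$ lies in $[-2,2]$, so $\E\,z_i\big((\Theta_i)_{j_ik_i}-g_{i,k_i}(q_i)\big)\le0$. Adding these inequalities to \eqref{e4} and \eqref{e5} gives
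\[
\E\sum_iz_i\big(\Theta_{j_ik_i}-g_{k_i}(q_i)\big)\le55n\bd .
\]
By \eqref{e2}, replacing $\psi_\tau(y_i)$ by $M_{j_ik_i}$ costs at most $20\bd$ per term. For $p\in[-2,2]$ and $p'=f_k(g_k(p))$, monotonicity and the Lipschitz bound give $(M_{jk}-p')(\Theta_{jk}-g_k(p))\ge(M_{jk}-p')^2$. Hence
\[
(M_{jk}-p)(\Theta_{jk}-g_k(p))\ge(M_{jk}-p)^2-44/n .
\]
Since $P_i$ is independent of $(j_i,k_i)$, we obtain $n^{-1}\sum_i\E\|P_i-M\|_F^2\le75\bd+44/n$. Jensen's inequality finishes the proof.\qed

\subsection{A spectral criterion for low-degree hardness}
Let $u_1,\dots,u_d,v_1,\dots,v_d$ be independent and uniform on the unit sphere $S^{r-1}$. Put $T_{jk}=\sqrt r\,u_j^Tv_k$, and let $T$ have the same law. For bounded $F$, let $\|F\|_\circ$ be the norm on $L^2(S^{r-1})$ of the operator with kernel $F(\sqrt r\,u^Tv)-\E F(T)$. This kernel integrates to zero in either variable.

\begin{lemma}\label{l2}
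Let $Q_0$ be a law on a finite set, and let $\chi_\iota$ be one or two centered orthonormal functions in $L^2(Q_0)$. Given the latent vectors, let the observations be i.i.d., with $(j,k)$ uniform and $y$ having $Q_0$-density
\[
1+\sum_\iota\phi_\iota(T_{jk})\chi_\iota(y)\ge\tfrac12 .
\]
Suppose $|\phi_\iota|\le1/2$, $8\nu\|\phi_\iota\|_\circ^2\le1$, $1\le\nu\le d^{1/7}$ and $d\ge d_0$. Then for every function $m$ with $|m|\le m_0$, every entry $(j,k)$ and every statistic $F$ of degree at most $D\le d^{1/200}$,
\[
\E\big(F-m(T_{jk})\big)^2\ge\Var m(T)-4m_0^2\,d^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $e_0=(j,k)$ and $x=(m(T_{e_0})-\E m(T))/(2m_0)$, so that $|x|\le1$. We construct a random variable $U$ with $\E U^2\le d^{-1/2}$ and $\E[FU]=\E[Fx]$ for all $F$ of degree at most $D$. This gives $\E(F-x)^2\ge\E x^2-\E U^2$, and the lemma follows by rescaling.

\emph{Step 1: the certificate.} Let $Q$ be the product of the uniform law on positions and $Q_0$. Let $1+L(o)$ be the conditional $Q$-density of one observation, so $L$ depends on the latent vectors and $\int L\,dQ=0$. Since $1+L\ge1/2$, we may generate $O_i$ by tossing an independent fair coin $\beta_i\in\{0,1\}$. We draw $O_i$ from $Q$ if $\beta_i=1$, and from $(1+2L)Q$ otherwise.

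For $S\subset\{1,\dots,n\}$ and fixed points $o_S$, let $K_S(o_S)=\cum\big(x,(L(o_i))_{i\in S}\big)$ be the joint cumulant over the latent vectors. By multilinearity $K_S$ is \emph{degenerate}, meaning that its $Q$-integral in each argument is zero. Define
\[
U=\sum_{1\le|S|\le D}K_S(O_S)\prod_{i\in S}2\beta_i .
\]
By the Hoeffding decomposition under $Q$, the statistics of degree at most $D$ are spanned by degenerate functions $G(O_{S'})$ with $|S'|\le D$. For such $G$, terms of $U$ with $S\not\subset S'$ contribute nothing to $\E[GU]$. Write $\E_0$ for expectation over the latent vectors. Degeneracy of $G$ gives
\[
\E[GU]=\int G\sum_{\emptyset\ne S\subset S'}K_S\;\E_0\prod_{i\in S'\setminus S}L(o_i)\,dQ^{S'},\qquad
\E[Gx]=\int G\;\E_0\Big[x\prod_{i\in S'}L(o_i)\Big]dQ^{S'} .
\]
These agree by the moment--cumulant recursion and $\E x=0$.

Distinct terms of $U$ are orthogonal, as one sees by integrating out an index belonging to only one of the two sets. Hence $\E U^2=\sum_S2^{|S|}\int K_S^2\,dQ^S$. Expanding $L$ in the $\chi_\iota$,
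\begin{equation}\label{e6}
\E U^2\le\sum_{s=1}^D\frac{(4\nu/d)^s}{s!}\sum_{e_1,\dots,e_s}\max_{\iota_1,\dots,\iota_s}\cum\big(x,\phi_{\iota_1}(T_{e_1}),\dots,\phi_{\iota_s}(T_{e_s})\big)^2 .
\end{equation}
Cumulants of order at least two ignore constants. So we may center the $\phi_\iota$, after which $|\phi_\iota|\le1$.

\emph{Step 2: the cumulants.} View $e_0,\dots,e_s$ as a bipartite multigraph with $V$ vertices. The cumulant vanishes if the graph is disconnected, by independence. A moment vanishes if its graph has a vertex of degree one, and hence so does the cumulant. So assume the graph is connected with all degrees at least two, and put $g=s-V+2\ge1$.

Call a vertex \emph{marked} if it is an end of $e_0$ or has degree at least three. Since $\sum(\deg-2)=2g-2$, the number $z$ of marked vertices is at most $2g$. The edges $e_1,\dots,e_s$ split into paths, possibly closed, with marked ends and unmarked interiors. The number of paths is
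\[
P=s-(V-z)=g-2+z\le3g-2 .
\]
The cumulant is a sum over partitions of the edges. A partition with $t$ parts has weight $\pm(t-1)!$ times the product of the moments of its parts. If it splits a path, some part has a vertex of degree one and the term vanishes. The remaining partitions are partitions of $P+1$ objects, and their absolute weights sum to at most $(P+1)^{P+1}\le(2D)^{P+1}$.

Put $\lambda_0=(8\nu)^{-1/2}$. Given the marked vertices, the paths are independent. A path with $l\ge2$ edges integrates to $\langle a,\mathcal K a'\rangle_{L^2}$, where $|a|,|a'|\le1$ and $\mathcal K$ is a product of $l-2$ operators of norm at most $\lambda_0$. A path with one edge is bounded by $1$. Therefore
\[
|\cum|\le(2D)^{P+1}\lambda_0^{(s-2P)_+}.
\]

\emph{Step 3: counting.} Fix $s$, $g$ and $z$, and note that $z\le V\le2D$. A sequence $e_1,\dots,e_s$ is determined by the ends and lengths of the paths, the identities of the $V-2=s-g$ vertices outside $e_0$, and the order of the edges. So there are at most $(4D^3)^P(2d)^{s-g}s!$ sequences.

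We have $(8\nu)^s\lambda_0^{2(s-2P)_+}\le(8\nu)^{2P}$. With $X=2^{10}\nu^2D^5$, these sequences contribute at most $4D^2X^P(2d)^{-g}$ to \eqref{e6}. For large $d$ we have $X^3\le d$. Summing over $s\le D$, $z\le2D$ and $g\ge1$,
\[
\E U^2\le8D^4\sum_{g\ge1}X^{3g-2}(2d)^{-g}\le8D^4X/d\le d^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
We use two standard facts about the sphere for $r\ge3$; see \cite{AH} for the second.

(S1) $T$ has density $p(t)=c_r(1-t^2/r)^{(r-3)/2}$, and $\PP(T>t)\le e^{-t^2/2}$ for $t\ge0$. Since $\E T^2=1$ and $p\le c_r$, we have $c_r\ge12^{-1/2}>1/4$. For $0\le t\le\sqrt{r/2}$ we have $(\log p)'(t)\ge-2t$, and so $p(\pm t)\ge e^{-t^2}/4$.

(S2) By the Funk--Hecke formula, the kernel $F(\sqrt r\,u^Tv)$ acts on spherical harmonics of degree $i$ as multiplication by $\E[F(T)G_i(T)]$, where $G_i$ is a polynomial of degree $i$. The dimensions $N_i$ of these spaces are nondecreasing, with $N_i\ge(r/i)^i$ for $i\ge1$. The squared eigenvalues, counted with multiplicity, sum to $\E F(T)^2$. Hence $\|F\|_\circ\le\sup|F|/\sqrt r$. If $F(T)$ is orthogonal to all polynomials in $T$ of degree at most $J$, then $\|F\|_\circ\le\sup|F|\,(J/r)^{J/2}$.

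\emph{Step 1: parameters.} Put
\[
\Lambda=\log\nu,\quad \pi=\frac r{2\nu},\quad b=\pi^\gamma,\quad \kappa'=\kappa\wedge\frac2b,\quad \rho=\frac1{4\kappa'A},\quad R=16\sqrt{\log d},\quad \sigma=\frac{\kappa'b}{64R}.
\]
Then $\kappa'\ge2$, $\sigma R\le1/32$ and $b\ge\nu^{-1/2}$. The constant $C_1\ge1$ is fixed in Step 3. Since $\nu\ge C_0$, we have $J/\Lambda\le3/\log C_0$. Choosing $C_0$ large after $C_1$ therefore ensures
\[
J\le\Lambda,\qquad 1\le A\le\nu^{1/4},\qquad 1/\nu\le\rho\le1/8,\qquad (r/J)^J\ge(r/\Lambda)^J\ge\nu^2 .
\]

\emph{Step 2: the link.} Choose $t_0>0$ with $\PP(T>t_0)=\rho$. Then $t_0^2\le2\Lambda$, so $t_0+1\le R\wedge\sqrt{r/2}$. Put $h=1/(2t_0+2)$ and $\varphi(t)=\min\{1,(t-t_0)_+/h\}$. By (S1), $p(t+h)\ge p(t)/e$ on $[t_0,t_0+h]$. Hence $\PP(T>t_0+h)\ge\rho/4$, and
\begin{equation}\label{e7}
\Var\varphi(T)\ge\rho/4-\rho^2\ge\rho/8 .
\end{equation}
Define
\begin{align*}
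f(x)&=x/\kappa'+(1-1/\kappa')\min\{\sigma h,(x-\sigma t_0)_+\},\\
m(t)&=f(\sigma\psi_R(t))=\sigma\psi_R(t)/\kappa'+(1-1/\kappa')\,\sigma h\,\varphi(t),
\end{align*}
and set $M_{jk}=m(T_{jk})$. Then $f\in\mathcal F_\kappa$ and $|m|\le\sigma R$. With probability at least $1-d^{-100}$, all $|T_{jk}|\le R$. On this event $M=f(\Theta)$ for $\Theta=(\sigma T_{jk})$, which has rank at most $r$ and entries bounded by $1$.

\emph{Step 3: moment matching.} We use a Legendre correction, as in \cite{DKS}. With $\mathsf P_i$ the Legendre polynomials, let
\[
\theta(t)=\frac{1\{|t|\le\sqrt J\}}{p(t)}\sum_{i=0}^J\frac{2i+1}{2\sqrt J}\,\mathsf P_i\Big(\frac t{\sqrt J}\Big)\,\E\Big[\varphi(T)\,\mathsf P_i\Big(\frac T{\sqrt J}\Big)\Big].
\]
By orthogonality of the $\mathsf P_i$ on $[-1,1]$, the variable $(\varphi-\theta)(T)$ is orthogonal to all polynomials of degree at most $J$.

Recall that $|\mathsf P_i|\le1$ on $[-1,1]$ and $|\mathsf P_i(x)|\le(1+2|x|)^i$ everywhere. By (S1), $(\E|T|^{2\Lambda})^{1/(2\Lambda)}\le C\sqrt\Lambda$. H\"older's inequality with exponent $2\Lambda/J$ gives
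\[
\E\big[1\{T>t_0\}(1+2|T|/\sqrt J)^J\big]\le\rho^{1-J/(2\Lambda)}(C\Lambda/J)^{J/2}\le\rho\,(eC\Lambda/J)^{J/2},
\]
where we used $\rho\ge e^{-\Lambda}$. Also $1/p\le4e^J$ on $[-\sqrt J,\sqrt J]$. Thus $|\theta|\le\rho A$ for a suitable absolute constant $C_1$.

Now split $m=m_1+m_2$, where
\[
m_1=(1-1/\kappa')\,\sigma h\,(\varphi-\theta),\qquad m_2=\sigma\psi_R/\kappa'+(1-1/\kappa')\,\sigma h\,\theta .
\]
Then $|m_1|\le\sigma\le1/32$ and $|m_2|\le b/64+\sigma\rho A/2\le b/32$.

\emph{Step 4: the noise.} Put $a=\pi^{-1/\alpha}>1$, so that $\pi a=b$. Let $Q_0$ give mass $(1-\pi)/2$ to each of $\pm1/4$ and mass $\pi/2$ to each of $\pm a/4$. Define
\begin{align*}
\chi_1(y)&=\frac{\sign(y)\,1\{|y|=1/4\}}{\sqrt{1-\pi}},&\phi_1&=\frac{4m_1}{\sqrt{1-\pi}},\\
\chi_2(y)&=\frac{\sign(y)\,1\{|y|=a/4\}}{\sqrt\pi},&\phi_2&=\frac{4\sqrt\pi\,m_2}{b}.
\end{align*}
Let $y$ have $Q_0$-density $1+\phi_1(T_{jk})\chi_1+\phi_2(T_{jk})\chi_2$. Since $\pi\le1/2$, this density is at least $3/4$. The mean of $y$ is $m_1(T_{jk})+m_2(T_{jk})=M_{jk}$. The law of $|y|$ does not depend on $T_{jk}$, and $\E|y|^\alpha\le2\cdot4^{-\alpha}$. So Assumption \ref{a1} holds.

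We have $|\phi_1|\le1/4$ and $|\phi_2|\le\sqrt\pi/8$. By (S2) and Step 3,
\[
\|\phi_1\|_\circ\le\frac1{4\nu},\qquad \|\phi_2\|_\circ^2\le\frac{\pi}{64r}=\frac1{128\nu}.
\]
Hence Lemma \ref{l2} applies.

\emph{Step 5: conclusion.} The two terms of $m$ in Step 2 are nondecreasing in $t$, so their covariance is nonnegative. By \eqref{e7}, $\Var m(T)\ge\sigma^2h^2\rho/32$. Since $h^2\rho\ge c\,d^{-1/7}/\log d$, the term $4\sigma^2R^2d^{-1/2}$ in Lemma \ref{l2} is at most $\sigma^2h^2\rho/64$ for large $d$. Averaging over the entries,
\[
\E\|\hM-M\|_F^2\ge\frac{\sigma^2h^2\rho}{64}\ge\frac{c\,\kappa'b^2}{A\log^2d}.
\]
Finally $b\ge\delta/\sqrt2$, so $\kappa'b^2\ge\frac12\min\{\kappa\delta^2,\delta\}$.\qed

\subsection{Proof of Theorem \ref{t4}}
Here implied constants depend on $r$. Let $\Theta_{jk}=u_j^Tv_k$ and $f(x)=(x-1+h^2)_+$ with $h^2\le1/8$. Since $\PP(u^Tv>1-t)\asymp t^{(r-1)/2}$ for $0<t\le1$, we have $\E M_{jk}\asymp h^{r+1}$ and $\E M_{jk}^2\asymp h^{r+3}$.

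Let $y=\pm1/4$ have density $1+4M_{jk}\sign(y)$ with respect to the uniform law, so its mean is $M_{jk}$. The kernel $4f(u^Tv)$ is nonnegative with constant marginals. By the Schur test its operator norm is at most $4\E M_{jk}$, and centering does not increase this norm.

Take $h=c'\nu^{-1/(2r+2)}$ with $c'=c'(r)$ small. Then Lemma \ref{l2} applies, and $\Var M_{jk}\asymp h^{r+3}\asymp\nu^{-(r+3)/(2r+2)}$. The last quantity is at least $d^{-1/7}$, so it dominates $4d^{-1/2}$ for large $d$.\qed

\subsection{Proof of Theorem \ref{t5}}
Suppose such an estimator exists. We may assume $\eta\le\zeta/10$. We hide the clique among many decoy blocks, so that an accurate estimator must recover most of it. Put
\begin{gather*}
s=d^{-1/2-\eta/2},\qquad w=\sqrt{\frac{r}{2000\log d}},\qquad B=\lfloor w/s\rfloor,\qquad \rho=Bs^2\le d^{-\zeta/2},\\
t=\lceil3\log d\rceil,\qquad q=2^{-1/(t+1)},\qquad h=1-q .
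\end{gather*}
Then $c/\log d\le h\le1/(4\log d)$, so $f(x)=h\min\{1,(4x\log d-1/2)_+\}$ lies in $\mathcal F_\infty$.

\emph{The test.} Split the $2d$ vertices into $d$ rows and $d$ columns, and keep the $d^2$ adjacency bits between them. Under the alternative, the clique gives an all-ones rectangle $\mathcal B_1$ containing each row and each column independently with probability $s$.

Clone each bit into $t+1$ bits, as in \cite{BBH}. A one becomes all ones. A zero becomes i.i.d.\ Bernoulli$(q)$ bits conditioned on not all being one. Because $q^{t+1}=1/2$, the clones are i.i.d.\ Bernoulli$(q)$ outside $\mathcal B_1$, and everywhere under the null. Inside $\mathcal B_1$ they all equal one.

Generate independent decoy rectangles $\mathcal B_2,\dots,\mathcal B_B$ with the law of $\mathcal B_1$, and draw $n$ uniform positions. With probability $1-o(1)$ no position is drawn more than $t$ times; otherwise accept the null. At a position covered by a decoy, report $y=h$. Elsewhere report the next unused clone minus $q$.

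Run the estimator and set $E=\{(j,k):\hM_{jk}\ge h/2\}$. Let $S$ be the sum over $E$ of the last clone minus $q$. Reject the null if
\[
|E|\le\rho d^{2+\eta/2}\quad\text{and}\quad S\ge hs^2d^2/4 .
\]

\emph{The null.} The last clones are independent of $E$. By Chebyshev's inequality, the rejection probability is at most
\begin{equation}\label{e8}
\frac{16\rho d^{2+\eta/2}}{h^2s^4d^4}=\frac{16\rho d^{5\eta/2}}{h^2}=o(1).
\end{equation}

\emph{The alternative.} Let $Z_{jk}$ count the rectangles among $\mathcal B_1,\dots,\mathcal B_B$ that contain $(j,k)$. At a cost of $o(1)$ in total variation, we may suppose that unlimited clones are available. Given the rectangles, the data then satisfy Assumption \ref{a1} with $M=h\,1\{Z\ge1\}$ and $|\varepsilon|\le1$. Their law depends on the rectangles only through $Z$.Let $\mathcal G$ be the event that $\max Z_{jk}\le\log d$ and that every row and column meets at most $2w$ rectangles. Chernoff's inequality and $\PP(Z_{jk}\ge i)\le\rho^i/i!$ give $\PP(\mathcal G)=1-o(1)$. On $\mathcal G$ we have $Z_{jk}=a_j^Tb_k$, for membership vectors of squared length at most $2w$.

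Let $G$ be an $r\times B$ matrix of i.i.d.\ $N(0,1/r)$ entries. For $\epsilon\le1/2$, the random projection bound \cite{AV} reads
\[
\PP\big(|(Ga)^TGb-a^Tb|>\epsilon\|a\|_2\|b\|_2\big)\le4e^{-\epsilon^2r/8}.
\]
With $\epsilon=1/(8w)$, a union bound gives a matrix $\Theta'$ of rank at most $r$ with $\|\Theta'-Z\|_{\max}\le1/4$. Then $\Theta=\Theta'/(2\log d)$ has entries bounded by $1$, and $f(\Theta)=M$. So the assumed risk bound applies on $\mathcal G$.

Call an entry wrong if membership in $E$ disagrees with $1\{Z_{jk}\ge1\}$. A wrong entry has squared error at least $h^2/4$. So the number $N$ of wrong entries satisfies
\[
\E[N1_{\mathcal G}]\le4h^{-2}d^{2-\eta}\sqrt{r/d}=o(\rho d^2/\log d).
\]
The rectangles are exchangeable jointly with $E$, and $\mathcal G$ is symmetric in them. Therefore
\[
\E\big[|\mathcal B_1\setminus E|\,1_{\mathcal G}\big]=\frac1B\,\E\Big[1_{\mathcal G}\sum_{(j,k)\notin E}Z_{jk}\Big]\le\frac{\log d}{B}\,\E[N1_{\mathcal G}]=o(s^2d^2).
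\]
Moreover $|\mathcal B_1|/(s^2d^2)\to1$ in probability, and $\E[|E|1_{\mathcal G}]\le(1+o(1))\rho d^2$. By Markov's inequality, with probability $1-o(1)$,
\[
|E\cap\mathcal B_1|\ge s^2d^2/2\quad\text{and}\quad|E|\le\rho d^{2+\eta/2}.
\]
Given the rectangles and $E$, the statistic $S$ has mean $h|E\cap\mathcal B_1|$ and variance at most $|E|$. By the calculation in \eqref{e8}, the test rejects with probability $1-o(1)$. This contradicts Assumption \ref{a3}.\qed

\end{document}
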